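\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mcm}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\floor}[1]{\left\lfloor{#1}\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil{#1}\right\rceil}

\title{Two Families of Exact Values in Network Encoding Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an acyclic network with $l$ distinct sources and $l$ distinct sinks, in which the $i$-th source is joined to the $i$-th sink by a maximum set of $c_i$ edge-disjoint paths. Let $\mcm(c_1,\ldots,c_l)$ be the worst-case number of mergings that remain when these paths are chosen as well as possible. Xu, Shang and Han showed that $5n-2\le\mcm(3,n)\le 14n$, and they determined $\mcm(1,\ldots,1,n)$, with $k$ ones, when $n\le 2$ or $n\ge(3k-1)/4$. We prove that $\mcm(3,n)=5n-2$ for every $n\ge1$. For all $k\ge n\ge2$, we construct networks showing that $\mcm(1,\ldots,1,n)\ge\lfloor (k+n)^2/4\rfloor+\lfloor n^2/4\rfloor$, and we prove that this lower bound is the exact value when $k\ge 40n^3$.
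\end{abstract}

\section{Introduction and Notations}

Let $G$ be an acyclic directed graph with distinct sources $S_1,\ldots,S_l$ and distinct sinks $R_1,\ldots,R_l$. We call the pair $(S_i,R_i)$ a \emph{session} and write $c_i$ for its min-cut. A set of $c_i$ edge-disjoint paths from $S_i$ to $R_i$ is a set of \emph{Menger's paths} for the session. Once such a set has been chosen for every session, there is a \emph{merging} at an edge $e$ if two of the chosen paths enter $e$ from different edges. Each such $e$ is counted once. Let $M(G)$ be the least number of mergings over all choices of Menger's paths, and let $\mcm(c_1,\ldots,c_l)$ be the supremum of $M(G)$ over all $G$ with these min-cuts. We abbreviate a list of $k$ ones to $1^k$.

At a merging, different sessions compete for one edge, and a network code may have to combine their messages. For this reason mergings have been studied as a measure of encoding complexity. Fragouli and Soljanin~\cite{fs} and Langberg, Sprintson and Bruck~\cite{lsb} treated the case of a common source. For distinct sources, Han~\cite{han08} (see also~\cite{han19}) proved that $\mcm$ is finite, that $\mcm(1,n)=n$ and $\mcm(2,n)=3n-1$, and that for every $d<l$,
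\begin{equation}\label{han}
\sum_{i\le d<j}\mcm(c_i,c_j)\le\mcm(c_1,\ldots,c_l)\le\sum_{i<j}\mcm(c_i,c_j).
\end{equation}
Xu, Shang and Han~\cite{xsh} (see also~\cite{xsh17}) obtained further exact values and bounds. In this paper we determine how far two of their results can be improved.

The first concerns two sessions. It is shown in~\cite{xsh} that
\begin{equation}\label{xshlower}
\mcm(m,n)\ge 2mn-m-n+1\qquad\text{for all } m,n\ge1.
\end{equation}
For $m=3$, equality is established there by a case analysis when $n=3$ and by exhaustive search when $n=4,5,6$. Exhaustive search also gives $\mcm(4,4)=27$, so (\ref{xshlower}) is not always tight. For general $n$, the best upper bound that we know of is $\mcm(3,n)\le14n$, again from~\cite{xsh}. In Section~\ref{three} we prove that
$$
\mcm(3,n)=5n-2\qquad\text{for all } n\ge1.
$$

The second concerns $k$ sessions of min-cut one together with one session of min-cut $n$. It is shown in~\cite{xsh} that $\mcm(1^k)=\lfloor k^2/4\rfloor$, that $\mcm(1^k,2)=\lfloor k^2/4\rfloor+k+2$ for $k>6$, and that $\mcm(1^k,n)=\lfloor k^2/4\rfloor+nk$ for $n\ge(3k-1)/4$. For fixed $n\ge3$ and large $k$, the bounds that follow from (\ref{han}) and~\cite{xsh} are
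$$
\floor{\frac{(k+n)^2}{4}}\le\mcm(1^k,n)\le\floor{\frac{k^2}{4}}+nk,
$$
and they differ by about $nk/2$. In Section~\ref{units} we give a construction showing that
$$
\mcm(1^k,n)\ge\floor{\frac{(k+n)^2}{4}}+\floor{\frac{n^2}{4}}\qquad\text{for } k\ge n\ge2,
$$
and we prove that equality holds for $k\ge40n^3$. For $n=2$ the construction is the one in~\cite{xsh}.

Several of our tools are borrowed. Minimal subnetworks and line graphs are used in~\cite{fs,lsb}. Our labelings come from the description of minimum cuts by the residual graph~\cite{pq}, and similar labelings of two path systems appear in~\cite{cc}. Merging sequences and semi-reachability are from~\cite{han08,xsh}, and the last step of Section~\ref{units} is a progressive induction in the sense of Simonovits~\cite{si}. The new ingredients are a potential function for merging sequences, the construction for general $n$, and Lemma~\ref{key}.

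For vertices $u,v$, we write $u\le v$ if there is a directed path, possibly trivial, from $u$ to $v$, and $u<v$ if in addition $u\ne v$. An edge is \emph{essential} for a session if every set of Menger's paths of that session uses it. A network is \emph{non-reroutable} if every session has only one set of Menger's paths. Given Menger's paths for a session, its \emph{residual graph} is obtained by reversing the edges that they use.

\section{Junctions and Labelings}

Our upper bounds do not assume that the network is non-reroutable. They rest on the following reduction.

\begin{lem}\label{reduce}
For every $G$ there is an acyclic network $H$ with the same min-cuts such that
\begin{enumerate}[(a)]
\item the sources have in-degree $0$ and the sinks have out-degree $0$;
\item every other vertex either has in-degree $1$ or is a \emph{junction}, that is, has in-degree $2$ and out-degree $1$;
\item every edge entering a junction is essential for some session;
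\item $M(G)$ is at most the number of junctions of $H$.
\end{enumerate}
\end{lem}

\begin{proof}
Form a graph whose vertices are the edges of $G$ and new copies of the sources and sinks. Put an arc $f\to e$ if $e$ starts where $f$ ends, an arc $S_i\to e$ if $e$ starts at $S_i$, and an arc $e\to R_i$ if $e$ ends at $R_i$. Sets of Menger's paths for the $i$-th session of $G$ correspond to families of $c_i$ internally vertex-disjoint paths from $S_i$ to $R_i$ in this graph. Take a minimal subgraph containing such a family for every $i$. In it, $S_i$ has out-degree $c_i$, and for each arc there is a session all of whose families use that arc. Families chosen in this subgraph can merge at $e$ only if $e$ has in-degree at least $2$.

Now replace each non-terminal vertex, of in-degree $d$ say, by a binary tree with $d-1$ junctions that collects the incoming arcs, followed by a single edge from whose end the outgoing arcs leave. Edge-disjoint paths between terminals in the resulting network $H$ correspond to internally vertex-disjoint paths before the replacement, so the min-cuts are $c_1,\ldots,c_l$. An edge entering a junction is either an old arc or must be used after some old arc. It is therefore essential for some session.
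\end{proof}

In such an $H$ we fix Menger's paths for all sessions. For each edge entering a junction, we choose a session for which it is essential, and say that the path of this session through the edge \emph{owns} the edge and the junction. At most one path of each session passes through a junction, since its out-degree is $1$. So the two owners of a junction belong to different sessions.

\begin{lem}\label{labeling}
For each session there is an integer labeling $\sigma$ of the vertices such that, for every edge $u\to v$,
\begin{itemize}
\item $\sigma(u)\ge\sigma(v)$ if the paths of the session do not use the edge;
\item $\sigma(u)\le\sigma(v)$ if they use it, and $\sigma(u)<\sigma(v)$ if it is essential for the session.
\end{itemize}
\end{lem}

\begin{proof}
Give the strongly connected components of the residual graph distinct integer labels that do not increase along residual edges. This yields the two weak inequalities. If a used edge has both ends in one component, then its reversal lies on a residual cycle. Sending one unit of flow around this cycle gives a set of Menger's paths that avoids the edge, so the edge is not essential.
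\end{proof}

\section{Exact Value of $\mcm(3,n)$}\label{three}

\begin{thm}\label{m3n}
For every $n\ge1$,
$$
\mcm(3,n)=5n-2.
$$
\end{thm}

The lower bound is (\ref{xshlower}). For the upper bound, let $H$ be as in Lemma~\ref{reduce}, with Menger's paths $\phi_1,\phi_2,\phi_3$ and $\psi_1,\ldots,\psi_n$. We call $\phi_i$ \emph{track} $i$. Every junction lies on exactly one track and exactly one $\psi$-path, and these are its owners.

Let $\sigma$ and $\rho$ be the labelings of the $\phi$-session and the $\psi$-session. For a junction $v$, let $v_\phi$ and $v_\psi$ be the next junctions on its track and on its $\psi$-path. Whenever the junctions involved exist,
\begin{equation}\label{orders}
\sigma(v)<\sigma(v_\phi),\quad \sigma(v_\psi)<\sigma(v_\phi),\quad
\rho(v)<\rho(v_\psi),\quad \rho(v_\phi)<\rho(v_\psi).
\end{equation}
The first inequality holds because the track enters $v_\phi$ by an essential edge. For the second, follow the $\psi$-path from $v$ to $v_\psi$. Its inner vertices have in-degree $1$ and its last edge is on no track. So its $\phi$-edges form an initial piece, which lies on the track of $v$ and ends at a vertex $w<v_\phi$. Hence $\sigma(v_\psi)\le\sigma(w)<\sigma(v_\phi)$. The other two inequalities are symmetric.

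\subsection{A merging sequence}

We draw the junctions one at a time. Let $\nu(\gamma)$ be the first undrawn junction on a path $\gamma$. A junction $v$ on track $i$ and on the $\psi$-path $p$ is \emph{available} if $v=\nu(\phi_i)=\nu(p)$. Drawing it is the \emph{stroke} $(i,p)$. The stroke is \emph{opening} if $v$ is the first junction of $p$, and $p$ \emph{finishes} with it if $v$ is the last. Since $H$ is acyclic, some junction is available until all are drawn. We use the following rule:
\begin{quote}
Make an opening stroke if one is available. Otherwise draw an available junction with the least value of $\sigma$.
\end{quote}

A $\psi$-path is \emph{open} if it has both drawn and undrawn junctions. Each $\psi$-path $q$ carries two sets $A_q,B_q\subseteq\{1,2,3\}$, initially empty, which record tracks that it cannot visit next. A stroke $(i,p)$ updates them as follows.
\begin{enumerate}
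\item For every open $q\ne p$: if $i\in A_q$, replace $A_q$ by $A_q\cup A_p$; if $i\in B_q$, replace $B_q$ by $(B_q\setminus\{i\})\cup B_p$.
\item Then replace $A_p$ by $\{i\}$ and $B_p$ by $B_p\cup\{i\}$.
\end{enumerate}
If track $j$ has no undrawn junction, we set $\sigma(\nu(\phi_j))=+\infty$ and $\rho(\nu(\phi_j))=-\infty$.

\begin{lem}\label{invariant}
At all times, every open $q$ satisfies
$$
\sigma(\nu(q))<\sigma(\nu(\phi_j))\ \text{ for } j\in A_q,\qquad
\rho(\nu(\phi_j))<\rho(\nu(q))\ \text{ for } j\in B_q.
$$
In particular, $i\notin A_p\cup B_p$ just before a stroke $(i,p)$, and just after it no open $q\ne p$ has $i\in B_q$.
\end{lem}

\begin{proof}
Suppose that the inequalities hold before a stroke $(i,p)$ at $v$. Since $v=\nu(p)=\nu(\phi_i)$, we have $i\notin A_p\cup B_p$. Let $q\ne p$ be open. The inequality for an old element of $A_q$ persists, because $\sigma$ increases along track $i$. The inequality for an old element $j\ne i$ of $B_q$ is unaffected. A new element $j$ of $A_q$ satisfies $\sigma(\nu(q))<\sigma(v)<\sigma(\nu(\phi_j))$, and a new element $j$ of $B_q$ satisfies $\rho(\nu(\phi_j))<\rho(v)<\rho(\nu(q))$. For $p$ itself, the inequalities follow from the old ones and (\ref{orders}).
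\end{proof}

An open path $q$ is \emph{simple at $j$} if $A_q=\{j\}$, and \emph{double} if $|A_q|=2$. It is \emph{fresh} if it has made only its opening stroke. It \emph{occupies} track $j$ if its last drawn junction is also the last drawn junction of that track. Part (a) of the next lemma is close to an observation made in the proof of the bound $14n$ in~\cite{xsh}.

\begin{lem}\label{structure}
The following hold at all times.
\begin{enumerate}[(a)]
\item Some track belongs to no set $A_q$ with $q$ open. In particular, every open path is simple or double.
\item All double paths have the same $A$-set, and their next junctions lie on the remaining track. While $q$ is double, any other path that makes a stroke on that track finishes with it. At most one double path has two or more undrawn junctions.
\item A fresh path $q$ that is simple at $j$ has $B_q\subseteq\{j\}$. At most one path that is simple at $j$ is not fresh. If $x$ is such a path and some other path is also simple at $j$, then $|B_x|\le2$.
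\item A path that occupies track $j$ is simple at $j$, and it is the one and only open path whose $B$-set contains $j$.
\item Just before a double path makes a stroke on track $i$, no open $q$ has $i\in A_q\cup B_q$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take the track $j$ that minimizes $\sigma(\nu(\phi_j))$. No undrawn junction has a smaller label, so $j\notin A_q$ by Lemma~\ref{invariant}.

(b) The first sentence follows from (a) and Lemma~\ref{invariant}. A path that stayed open after a stroke on the remaining track would, together with $q$, contradict (a). So of two double paths, the one that makes a stroke first finishes with it.

(c) If $q$ is simple at $j$, then its last stroke was on track $j$, and all later strokes on track $j$ were opening. This gives the first two assertions. In the third, the other path made a stroke after the last stroke of $x$. So the most recent stroke was not made by $x$, and its track is not in $B_x$.

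(d) This holds just after the stroke in question. It stays true until the path makes another stroke or another stroke is made on track $j$.

(e) Let $p$ be the double path. By (a), no open $q$ has $i\in A_q$. The path $p$ became double through a non-opening stroke on a track $j\ne i$, before which it was simple at $j$. At that time $\sigma(\nu(p))<\sigma(\nu(\phi_j))$, so by our rule $\nu(p)$ was not available. Hence at least one stroke was made on track $i$ while $p$ was double. The path making the last such stroke finished with it, by (b). After that stroke no open path had $i$ in its $B$-set, and only a stroke on track $i$ can change this.
\end{proof}

\subsection{A potential function}

Give weight $4$ to each simple path, weight $3$ to a double path with at least two undrawn junctions, and weight $1$ to every other double path. Paths of weight $3$ or $4$ are \emph{heavy}. Let $\pi_j$ be the number of heavy paths $q$ with $j\in B_q$, and put
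$$
h_j=\begin{cases}2&\text{if track $j$ is occupied},\\ \min\{2,\pi_j\}&\text{otherwise.}\end{cases}
$$
The \emph{potential} $\Phi$ is the total weight of the open paths minus $h_1+h_2+h_3$. It is $0$ before the first stroke and after the last.

A stroke $(i,p)$ is \emph{exceptional} if $p$ does not finish with it and, just before it, $p$ is simple, no path is simple at $i$, and $\pi_i\ge2$.

\begin{lem}\label{ordinary}
An opening stroke raises $\Phi$ by at most $4$, and the very first stroke raises it by at most $2$. An exceptional stroke does not raise $\Phi$. Every other stroke lowers $\Phi$ by at least $1$.
\end{lem}

\begin{proof}
Let the stroke be $(i,p)$.

\underline{Case 1:} $p$ is double. By Lemma~\ref{structure}(d) and (e), $h_i=0$ and the sets of the other paths do not change. If $p$ has weight $1$, it finishes and $\Phi$ falls by $1$. Otherwise its weight rises from $3$ to $4$ and $h_i$ rises to $2$, so again $\Phi$ falls by $1$.

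\medskip
In the remaining cases we split the stroke into two stages. In the first stage we update the sets, regard $p$ as a simple path occupying track $i$ even if it has finished, and give weight $3$ to every path that has just become double. In the second stage we \emph{release}, one at a time and in any order, the paths whose status must be corrected. These are $p$, if it has finished, and the new double paths of true weight $1$.

Releasing $p$ removes weight $4$ and lowers $h_i$ by $2$. Releasing a double path removes weight $2$ and leaves $h_i$ unchanged. In both cases, for each $g\ne i$ in the $B$-set of the released path $q$, the number $h_g$ falls by at most $1$, and it does not fall if $\pi_g\ge3$. So releasing $q$ lowers $\Phi$ by at least
\begin{equation}\label{release}
2-\bigl|\{g\in B_q\setminus\{i\}:\pi_g\le2\}\bigr|\ \ge\ 0,
\end{equation}
where all quantities are taken just before the release.

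\medskip
\underline{Case 2:} the stroke is opening. The first stage adds weight $4$, sets $h_i=2$ and leaves the other $h_g$ unchanged. At the very first stroke, $h_i$ rises from $0$.

\underline{Case 3:} $p$ is simple at $j$. Let $r$ be the number of paths simple at $i$, and let $\pi=\pi_i$, both before the stroke. In the first stage the total weight falls by $r$, the set of heavy paths is unchanged, and no $\pi_g$ with $g\ne i$ decreases. Moreover, after this stage,
\begin{equation}\label{spread}
\pi_g\ge\pi+1\qquad\text{for every } g\in B_p\setminus\{i\}.
\end{equation}
Before the stroke, $h_i\le\min\{2,\pi+1\}$ by Lemma~\ref{structure}(d), and this inequality is strict if $r=0$ and $\pi\le1$. The first stage sets $h_i=2$. The only $h_g$ that can fall is $h_j$, and only if $p$ occupied track $j$. In that case $h_j$ was $2$, and by (\ref{spread}) it is now at least $\min\{2,\pi+1\}$. So $h_1+h_2+h_3$ does not fall, and it rises if $r=0$ and $\pi\le1$. Therefore:
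\begin{enumerate}[(i)]
\item The first stage lowers $\Phi$ by at least $r$, and by at least $1$ if $\pi\le1$.
\item If $\pi\ge2$ and $p$ finishes, then releasing $p$ first lowers $\Phi$ by at least $2$, by (\ref{release}) and (\ref{spread}).
\end{enumerate}
Together with (\ref{release}), these prove the lemma.
\end{proof}

\begin{lem}\label{repay}
After an exceptional stroke, the next stroke made by a simple path is not exceptional and lowers $\Phi$ by at least $2$.
\end{lem}

\begin{proof}
Number the tracks so that the exceptional stroke is $(2,p)$, with $p$ simple at $1$. Before it, at least two heavy paths other than $p$ have $2$ in their $B$-sets. A simple path among them is not at $2$, so it is not fresh. By Lemma~\ref{structure}(c), two such paths would be at $1$ and $3$, contradicting Lemma~\ref{structure}(a) after the stroke. Since at most one double path is heavy, the paths in question are a non-fresh simple path $x$ and a heavy double path $z$. Lemma~\ref{structure}(a), applied before and after the stroke, shows that $A_z=\{1,2\}$ and that $x$ is simple at $1$.

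By Lemma~\ref{structure}(c), before the stroke $p$ is fresh, $B_p$ is $\emptyset$ or $\{1\}$, and $|B_x|\le2$. After the stroke we have $2\notin B_x$ and, according to the two possibilities for $B_p$, one of the following:
\begin{enumerate}[(I)]
\item every simple path $q$ has $|B_q|\le1$;
\item $1\in B_p\cap B_x\cap B_z$, so that $\pi_1\ge3$.
\end{enumerate}

Let $(i,u)$ be the next stroke made by a simple path. Until then $x$ and $p$ stay simple at $1$ and $2$, so this stroke exists. By Lemma~\ref{structure}(a), $z$ makes no stroke in the meantime. Nor is any stroke made on track $1$ in the meantime: double paths go to track $3$, and $\nu(\phi_1)$ is not the first junction of a $\psi$-path, as our rule would otherwise have preferred it to the exceptional stroke. So the intervening strokes can only add fresh simple paths, remove paths of weight $1$, and delete $2$ or $3$ from $B$-sets. Hence, just before $(i,u)$, we still have $2\notin B_x$, and (I) or (II) still holds.

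\underline{Case 1:} $i=3$. Then $u$ finishes by Lemma~\ref{structure}(b), so the stroke is not exceptional. If $\pi_3\ge2$, we apply (ii). Otherwise the first stage lowers $\Phi$ by at least $1$. So does the release of $u$, by (\ref{release}), since $|B_u\setminus\{3\}|\le1$ under (I) and $\pi_1\ge3$ under (II).

\underline{Case 2:} $i\in\{1,2\}$. Let $y\in\{x,p\}$ be the one that is simple at $i$. Because of $y$, the stroke is not exceptional and the first stage lowers $\Phi$ by at least $1$. The path $y$ becomes double, and its true weight is $1$ because $z$ is heavy. We release $y$ first, and check that the quantity (\ref{release}) is at least $1$.
\begin{itemize}
\item Under (I), the new $B_y$ equals the old $B_y$ or the old $B_u$, so $|B_y|\le1$.
\item Under (II) with $i=2$, we have $\pi_1\ge3$.
\item Under (II) with $i=1$, we have $y=x$. If $2\notin B_u$, then still $2\notin B_x$. If $2\in B_u$, then $\pi_2\ge3$ by (\ref{spread}).\qedhere
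\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{m3n}]
Suppose that $H$ has $N\ge1$ junctions, and let $n'\le n$ be the number of opening strokes. Pair each exceptional stroke with the stroke given by Lemma~\ref{repay}. These pairs are disjoint, so the $N-n'$ non-opening strokes lower $\Phi$ by at least $N-n'$ in total. The opening strokes raise it by at most $4n'-2$. As $\Phi$ starts and ends at $0$, we obtain $N\le5n'-2\le5n-2$. The theorem follows from Lemma~\ref{reduce}(d) and (\ref{xshlower}).
\end{proof}

\begin{exmp}
For two $\psi$-paths $x,y$, the merging sequence
$$
[(1,y),(1,x),(3,x),(3,y),(1,y),(2,y),(2,x),(1,x)]
$$
describes the reversal of the extremal graph with $8$ mergings in~\cite{xsh}. The values of $\Phi$ after these strokes are $2,6,5,4,3,2,1,0$.
\end{exmp}

\section{Bounds on $\mcm(1^k,n)$}\label{units}

Throughout this section $n\ge2$. The paths of the sessions of min-cut one are called \emph{$\beta$-paths}, and the $n$ paths of the last session are called \emph{$\psi$-paths}.

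\subsection{The lower bound}

Let $p+q=n$ and $r+s=k$, where $r\ge q\ge1$ and $s\ge p\ge1$. We construct a network $\mathcal{K}(r,s,p,q)$ with $\beta$-paths $a_1,\ldots,a_r,b_1,\ldots,b_s$ and $\psi$-paths $P_1,\ldots,P_p,Q_1,\ldots,Q_q$. Each merging is a single edge shared by two paths. Each path uses private edges from its source to its first merging, between consecutive mergings, and from its last merging to its sink. The paths merge with one another in the following orders:
$$
\begin{array}{ll}
a_i:& P_1,\ldots,P_p\ (\text{only if } i\le q),\quad Q_1,\ldots,Q_q,\quad b_1,\ldots,b_s;\\[2pt]
b_j:& a_1,\ldots,a_r,\quad P_1,\ldots,P_p,\quad Q_1,\ldots,Q_q\ (\text{only if } j>s-p);\\[2pt]
P_g:& a_1,\ldots,a_q,\quad b_1,\ldots,b_s;\\[2pt]
Q_g:& a_1,\ldots,a_r,\quad b_{s-p+1},\ldots,b_s.
\end{array}
$$
The number of mergings is
\begin{equation}\label{count}
rs+rq+sp+2pq=(r+p)(s+q)+pq.
\end{equation}

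\begin{lem}\label{construction}
$\mathcal{K}(r,s,p,q)$ is acyclic and non-reroutable.
\end{lem}

\begin{proof}
The mergings form three blocks: $a$-paths with $\psi$-paths, $a$-paths with $b$-paths, and $b$-paths with $\psi$-paths. Every path visits the blocks in this order. If the $\psi$-paths are ordered as $P_1,\ldots,P_p,Q_1,\ldots,Q_q$, then each step from one merging to the next inside a block increases one of the two indices and fixes the other. So the network is acyclic. The min-cuts equal the out-degrees of the sources.

A path between the terminals of $a_i$ stays in the first two blocks. There the $a$-index never decreases, and it increases at any step that does not follow an $a$-path. So $a_i$ is the only such path. The same argument in the last two blocks applies to $b_j$.

It remains to treat the $\psi$-session. Call the following mergings \emph{late}:
$$
(a_i,Q_g)\text{ with } i+g\ge q+2,\qquad (b_j,P_g)\text{ with } j+g\ge s+2,\qquad\text{all }(b_j,Q_g).
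$$
For a merging $u$ on a $\psi$-path, let $f(u)$ be the position of its $\beta$-path in the list $a_1,\ldots,a_r,b_1,\ldots,b_s$, increased by $k$ if $u$ is late. Then $f$ increases along every $\psi$-path. Let $u^+$ be the merging following $u$ on its $\psi$-path. For mergings $u,v$ on $\psi$-paths, write $u\rightsquigarrow v$ if a path without $\psi$-edges leads from the ending point of $u$ to the starting point of $v$. We claim that
\begin{equation}\label{descent}
f(v)<f(u^+)\qquad\text{whenever $u\rightsquigarrow v$ and $u^+$ exists.}
\end{equation}
If the connecting path goes through the middle block, then $u=(a_i,Q_q)$ and $v=(b_j,P_1)$, so $u^+$ is late and $v$ is not. Otherwise $u$ and $v$ are consecutive on one $\beta$-path, and it suffices to show that $u^+$ is late if $v$ is. There are three possibilities for a late $v$.
\begin{itemize}
\item $v=(a_i,Q_g)$. If $g=1$, then $i>q$ and there is no $u$. If $g\ge2$, then $u^+$ is $(a_{i+1},Q_{g-1})$ or some $(b_j,Q_{g-1})$, and both are late.
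\item $v=(b_j,P_g)$. Then $g\ge2$, and $u^+=(b_{j+1},P_{g-1})$ is late.
\item $v=(b_j,Q_g)$. If $g\ge2$, then $u^+=(b_{j+1},Q_{g-1})$ is late. If $g=1$, then $u^+=(b_{j+1},P_p)$ is late because $j>s-p$.
\end{itemize}
This proves (\ref{descent}).

A second set of Menger's paths would give a cycle in the residual graph. Such a cycle alternates between steps $u\rightsquigarrow v$ and walks backward along a $\psi$-path from $v$ to a strictly earlier merging $w$. If the following step is $w\rightsquigarrow v'$, then $f(v')<f(w^+)\le f(v)$ by (\ref{descent}). This cannot hold all the way around a cycle.
\end{proof}

\begin{thm}\label{lower}
For $k\ge n\ge2$,
$$
\mcm(1^k,n)\ge\floor{\frac{(k+n)^2}{4}}+\floor{\frac{n^2}{4}}.
$$
\end{thm}

\begin{proof}
Take $p=\floor{n/2}$, $q=\ceil{n/2}$, $r=\ceil{(k+n)/2}-p$ and $s=\floor{(k+n)/2}-q$. Since $k\ge n$, we have $r\ge q$ and $s\ge p$. Now apply Lemma~\ref{construction} and (\ref{count}).
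\end{proof}

\subsection{The upper bound}

Let $H$ be as in Lemma~\ref{reduce}, with min-cuts $(1^k,n)$. Let $\Gamma$ be the undirected graph whose vertices are the $k+n$ fixed paths and which has one edge for each junction, joining its two owners. No two $\psi$-paths are adjacent. We write $[\gamma\gamma']$ for a junction owned by $\gamma$ and $\gamma'$, and say that these paths \emph{meet} there. Paths that share a vertex, whether or not they meet, are said to \emph{intersect}.

\begin{lem}\label{bypass}
Let $a,b$ be distinct $\beta$-paths and let $\gamma,\gamma'$ be any of the fixed paths.
\begin{enumerate}[(a)]
\item If $a$ owns a junction $v$, and $x<v\le y$ are vertices of $a$, then every path from $x$ to $y$ passes through $v$, entering it by the edge that $a$ owns.
\item If $a$ meets $\gamma$, then no vertex $w<[a\gamma]$ of $\gamma$ is reachable from a vertex of $a$. In particular, $\Gamma$ has no multiple edges.
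\item If $a$ and $b$ both meet $\gamma$, then their initial segments ending at $[a\gamma]$ and $[b\gamma]$ are vertex-disjoint.
\item If $a$ and $b$ both meet $\gamma$ before $\gamma'$, then $\gamma$ and $\gamma'$ meet $a,b$ in the same order.
\item Every triangle of $\Gamma$ consists of a $\psi$-path $P$ and two $\beta$-paths, which can be named $a,b$ so that $[aP]<[ab]<[bP]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Substituting the path for the part of $a$ between $x$ and $y$ gives a path between the terminals of $a$. It must use the essential edge.

(b) Otherwise we could go from $a$ to $w$ and then along $\gamma$ into $[a\gamma]$, contradicting (a).

(c) Say $[a\gamma]<[b\gamma]$. A common vertex would make $[a\gamma]$ reachable from $b$, contradicting (b).

(d) If, say, $[a\gamma]<[b\gamma]$ and $[b\gamma']<[a\gamma']$, then $[b\gamma']$ is reachable from $a$, contradicting (b).

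(e) Any two of the three junctions lie on a common path, so they are ordered, say $u<w<v$. By (b), the path that owns $u$ and $v$ is not a $\beta$-path. So it is a $\psi$-path, and the other two are $\beta$-paths.
\end{proof}

Let $\sigma$ now be the labeling of the $\psi$-session. Note that $\sigma[aP]<\sigma[bP]$ whenever $[aP]<[bP]$ on a $\psi$-path $P$. For $t\in\mathbb{Z}+\frac12$, an edge $u\to v$ \emph{crosses} $t$ if $\sigma(u)<t<\sigma(v)$. Such an edge lies on a $\psi$-path, and each $\psi$-path has at most one. So Lemma~\ref{bypass}(c) gives, for every fixed path $\gamma$ and every $t$:
\begin{equation}\label{load}
\text{at most $n$ of the $\beta$-paths $b$ that meet $\gamma$ cross $t$ on their way to $[b\gamma]$.}
\end{equation}

\begin{lem}\label{triangles}
The subgraph of $\Gamma$ induced by any $k'$ $\beta$-paths and all the $\psi$-paths has at most $2n^2k'$ triangles.
\end{lem}

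\begin{proof}
Consider a triangle with $[aP]<[ab]<[bP]$, and let $m$ be the least label on $b$ up to $[bP]$. If $\sigma[aP]<m$, then $a$ crosses $m-\frac12$ on its way to $[ab]$. By (\ref{load}), there are at most $n$ such $a$ for each pair $(b,P)$. Otherwise $b$ crosses $\sigma[aP]+\frac12$ on its way to $[bP]$, and there are at most $n$ such $b$ for each pair $(a,P)$.
\end{proof}

In $\mathcal{K}(r,s,p,q)$, each $P_g$ meets $q=n-p$ of the $a$-paths. The next lemma shows that no more is possible when the $b$-paths are numerous.

\begin{lem}\label{key}
Let $\cP$ be a set of $\psi$-paths, let $P\in\cP$, and let $\cA$ be a set of $\beta$-paths that meet $P$. If at least $4n^3$ $\beta$-paths meet every member of $\cA\cup\cP$, then $|\cA|+|\cP|\le n$.
\end{lem}

\begin{proof}
Suppose not, and shrink $\cA$ so that $|\cA|+|\cP|=n+1$. Call the members of $\cA$ \emph{rows}, and call the $\beta$-paths that meet all of $\cA\cup\cP$ \emph{columns}. We will assign distinct $\psi$-paths outside $\cP$ to the rows. This is a contradiction, since there are only $|\cA|-1$ such paths.

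\medskip
\underline{Step 1:} the rows and columns form a grid. Order the columns as $P$ meets them, and let $a$ be a row. By Lemma~\ref{bypass}(e), each column $b$ satisfies $[bP]<[ab]<[aP]$ or $[aP]<[ab]<[bP]$. Two columns of different kinds are thus met by $a$ and $P$ in the same order, and Lemma~\ref{bypass}(d) gives this for two columns of the same kind. So every row meets the columns in the chosen order. By Lemma~\ref{bypass}(d) again, all columns meet the rows in one common order. We say that a row is \emph{above} the rows that follow it in this order.

\medskip
\underline{Step 2:} selecting $2n+3$ columns. Let $y$ be a common vertex of a row $a$ and a path $P'\in\cP$. We claim that
\begin{enumerate}[(i)]
\item every column $b$ that meets $P'$ before $a$ has $[ab]\le y$;
\item at most one column $b$ meets $a$ before $P'$ and has $[ab]\le y$.
\end{enumerate}
For (i), suppose that $y<[ab]$. If $y\le[bP']$, then Lemma~\ref{bypass}(b) fails for $a$ at $[ab]$. If $[bP']<y$, then it fails for $b$ at $[ab]$. For (ii), suppose that $b,b'$ are two such columns, with $[ab]<[ab']\le y$. Lemma~\ref{bypass}(b) gives $[bP']\le y$. Go from $[ab]$ along $b$ to $[bP']$ and then along $P'$ to $y$. By Lemma~\ref{bypass}(a), this route contains $[ab']$. But $[ab']$ lies on $b'$ before $[b'P']$, so it is on neither part of the route, by Lemma~\ref{bypass}(c) and (b).

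There are at most $|\cA||\cP|\le n^2-1$ intersecting pairs $(a,P')$. For each, fix one common vertex $y$, discard the column in (ii) if there is one, and cut the sequence of columns between those with $[ab]\le y$ and the others. More than $4n^3-n^2$ columns remain, in at most $n^2$ intervals. Since $4n-1\ge2n+3$, one interval contains $L=2n+3$ columns, say $b_1,\ldots,b_L$ in order.

Say that $P'\in\cP$ is \emph{above} a row $a$ if every $b_j$ meets $P'$ before $a$, and \emph{below} $a$ if every $b_j$ meets $a$ before $P'$. In either case $P'$ meets $b_1,\ldots,b_L$ in this order, by Lemma~\ref{bypass}(d). By (i) and the choice of the columns, every $P'\in\cP$ that intersects $a$ is above or below $a$. By (i) and (ii), every common vertex $y$ of $a$ and $P'$ then satisfies
\begin{equation}\label{position}
[ab_L]\le y\ \text{ if $P'$ is above $a$},\qquad y<[ab_2]\ \text{ if $P'$ is below $a$}.
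\end{equation}

\medskip
\underline{Step 3:} assigning a $\psi$-path to each row. Call a row \emph{upper} if $P$ is below it and \emph{lower} if $P$ is above it. Every row is of one of these kinds, and the upper rows are above the lower ones. Put $b^*=b_{n+2}$ and
$$
t_a=\begin{cases}
\frac12+\max\{\sigma[b^*P']:P'\in\cP\text{ is below }a\}&\text{if $a$ is upper},\\[2pt]
\frac12+\min\{\sigma[b^*P']:P'\in\cP\text{ is above }a\}&\text{if $a$ is lower}.
\end{cases}
$$
If $a$ is above $a'$, then $t_a\ge t_{a'}$. For rows of the same kind this holds because the sets are nested, and for rows of different kinds because $P$ belongs to both sets. For a given row $a$, let $P^*$ attain the maximum or minimum.

Suppose that $a$ is upper. The $n+1$ columns $b_{n+3},\ldots,b_L$ have $\sigma[b_jP^*]>t_a$. By (\ref{load}), one of them does not cross $t_a$ on its way to $[b_jP^*]$, and for it $\sigma[ab_j]>t_a$. On the other hand, by (\ref{position}), a common vertex $y$ of $a$ and a path $P'$ below $a$ has $y<[b^*P']$, and so $\sigma(y)<t_a$. This applies to $y=[aP]$. So $a$ has an edge $e_a$ that crosses $t_a$ and starts at a vertex $w_a<[ab_L]$. This edge lies on no path below $a$, because of the label of its ending point, and on no path above $a$, by (\ref{position}).

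Suppose that $a$ is lower. The $n+1$ columns $b_2,\ldots,b_{n+2}$ have $\sigma[b_jP^*]<t_a$. By (\ref{load}), one of them does not cross $t_a$ on its way to $[ab_j]$, and for it $\sigma[ab_j]<t_a$. On the other hand, by (\ref{position}), a common vertex $y$ of $a$ and a path $P'$ above $a$ has $[b_LP']<y$, and so $\sigma(y)>t_a$. This applies to $y=[aP]$. So $a$ has an edge $e_a$ that crosses $t_a$ and starts at a vertex $w_a$ with $[ab_2]\le w_a$. This edge lies on no path above $a$, because of the label of $w_a$, and on no path below $a$, by (\ref{position}).

In both cases $e_a$ lies on a $\psi$-path outside $\cP$, and we assign that path to $a$.

\medskip
\underline{Step 4:} the assigned paths are distinct. Suppose that $a$ is above $a'$ and that $e_a,e_{a'}$ lie on the same $\psi$-path. Since $t_a\ge t_{a'}$, we have $w_{a'}\le w_a$.

If $a$ is upper, then $w_{a'}<[ab_L]<[a'b_L]$. This contradicts Lemma~\ref{bypass}(b) for $a'$.

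If $a$ is lower, then so is $a'$. Go from $[ab_1]$ along $b_1$ to $[a'b_1]$, then along $a'$ to $w_{a'}$, and then on to $w_a$. By Lemma~\ref{bypass}(a), this route contains $[ab_2]$. But $[ab_2]$ lies on $b_2$ before $[a'b_2]$. So it is not on the first part of the route, by Lemma~\ref{bypass}(c), and it is not reachable from $a'$, by Lemma~\ref{bypass}(b). This contradiction completes the proof.
\end{proof}

Let $\Gamma'$ be the subgraph of $\Gamma$ induced by some $k'$ $\beta$-paths and all the $\psi$-paths. Write $K=k'+n$, and let $\delta$ be the least degree of a $\beta$-path in $\Gamma'$. The \emph{excess} of $\Gamma'$ is its number of edges minus $\lfloor K^2/4\rfloor$.

\begin{lem}\label{degree}
\begin{enumerate}[(a)]
\item If $k'\ge9n^2$, then $\delta\le K/2$.
\item If $k'\ge30n^3$ and $\delta=K/2$, then the excess of $\Gamma'$ is at most $\lfloor n^2/4\rfloor$.
\end{enumerate}
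\end{lem}

\begin{proof}
Suppose that $\delta\ge K/2$. Then at least $k'(k'-n)/4$ edges join two $\beta$-paths. Call such an edge \emph{good} if it lies in no triangle of $\Gamma'$. By Lemmas~\ref{bypass}(e) and~\ref{triangles}, there are at least $k'(k'-n-8n^2)/4$ good edges. For $k'\ge9n^2$ this number is positive. The ends of a good edge have disjoint neighborhoods, which proves (a).

For $k'\ge30n^3$, there are at least $k'^2/5$ good edges. Let $\tau(a)$ be the number of triangles of $\Gamma'$ containing $a$. The sum of $\tau$ over the $\beta$-paths is at most $4n^2k'$, so the sum of $\tau(a)+\tau(b)$ over the good edges $ab$ is at most $4n^2k'^2$. Choose a good edge with $\tau(a)+\tau(b)\le20n^2$. The neighborhoods $U$ and $W$ of its ends partition the vertices of $\Gamma'$ into two sets of size $K/2$. At most $20n^2$ edges lie inside $U$ or inside $W$, and each of them joins a $\beta$-path to a $\psi$-path. So at least $K/2-n-20n^2\ge4n^3$ $\beta$-paths in $W$ have no neighbor in $W$. As $\delta=K/2$, each of these is adjacent to all of $U$.

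Let $U$ and $W$ contain $p$ and $q$ of the $\psi$-paths, respectively. Lemma~\ref{key}, with $\cP$ the set of $\psi$-paths in $U$, shows that each of them has at most $q$ neighbors in $U$. So at most $pq$ edges lie inside $U$, and likewise inside $W$. Since $\psi$-paths are not adjacent, at most $K^2/4-pq$ edges join $U$ to $W$. The excess is thus at most $pq\le\lfloor n^2/4\rfloor$.
\end{proof}

\begin{thm}\label{exact}
For $n\ge2$ and $k\ge40n^3$,
$$
\mcm(1^k,n)=\floor{\frac{(k+n)^2}{4}}+\floor{\frac{n^2}{4}}.
$$
\end{thm}

\begin{proof}
By Theorem~\ref{lower} and Lemma~\ref{reduce}(d), it suffices to show that the excess of $\Gamma$ is at most $\lfloor n^2/4\rfloor$. Suppose that it is larger. Repeatedly delete from $\Gamma$ a $\beta$-path of least degree, until $9n^2$ $\beta$-paths remain. The network $H$ is not changed in this process.

Each deletion increases the excess by $\lfloor K/2\rfloor-\delta$, which is nonnegative by Lemma~\ref{degree}(a). So the excess stays above $\lfloor n^2/4\rfloor$. By Lemma~\ref{degree}(b), it therefore increases by at least $1$ whenever $k'\ge30n^3$ and $K$ is even, and this happens at least $5n^3$ times. However, the $\beta$-paths span no triangle. By Mantel's theorem, they span at most $k'^2/4$ edges, so for $k'=9n^2$ the excess is at most
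$$
\frac{k'^2}{4}+nk'-\floor{\frac{(k'+n)^2}{4}}\le\frac{nk'}{2}<5n^3.
$$
This contradiction proves the theorem.
\end{proof}

\begin{rem}
Theorem~\ref{exact} does not extend to all $k\ge n$. For $n<k\le(4n+1)/3$, the value $\lfloor k^2/4\rfloor+nk$ found in~\cite{xsh} is larger than the bound of Theorem~\ref{lower}. We have not optimized the threshold $40n^3$, and we do not determine $\mcm(1^k,n)$ for $n\ge3$ and $(4n+1)/3<k<40n^3$.
\end{rem}

\end{document}
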